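\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\RR}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\rate}{rate}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{The Action of a Momentum Sequence: Two-Sided Worst-Case Rates for Nesterov's Method under Strong Convexity}
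\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study the accelerated proximal gradient method with step size $1/L$ and an arbitrary prescribed momentum sequence in $[0,1]$, on strongly convex composite problems with condition number $\kappa\ge4$.
To each sequence we attach its \emph{action}, the least cost of a scalar bouncing-ball problem.
We prove that the action determines the logarithm of the worst-case error after $N$ steps, up to an additive constant and a factor $\exp(O(\sqrt{\log\kappa}))=\kappa^{o(1)}$, uniformly in $N$ and in the sequence.
This gives the exponent of $\kappa$ in the worst-case linear rate of every such sequence, with no monotonicity or regularity assumption.
The hard instances are smooth and unconstrained; they depend on $N$, and their dimension is unrestricted.
We deduce closed forms, with the same accuracy, for monotone sequences and for periodically applied friction.
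We also exhibit a periodic sequence that is accelerated on all quadratics, up to a logarithm, but whose worst-case rate is within a logarithm of that of gradient descent.
\end{abstract}

\section{Introduction}
\subsection{Motivations}
Let $F=f+g$, where $f$ is $L$-smooth and $\mu$-strongly convex and $g$ is convex. Write $\kappa=L/\mu$, and let $T_L$ be the proximal gradient operator. Starting from $x_{-1}=x_0$, the accelerated proximal gradient (APG) method computes
\begin{equation}\label{eq:apg}
y_k=x_k+\theta_k(x_k-x_{k-1}),\qquad x_{k+1}=T_L(y_k)\qquad(k\ge0).
\end{equation}
With $\theta_k=0$, each digit of accuracy takes of order $\kappa$ iterations. With Nesterov's choice it takes of order $\sqrt\kappa$ \cite{Nes}. The same recursion covers FISTA \cite{BT}, its variants \cite{CD}, cyclic momentum and scheduled restarts. These methods differ only in the sequence $\theta=(\theta_k)$.

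Li and Wang \cite{LW25} proposed the R-WAPG framework in order to analyze sequences far from Nesterov's rule with a single bound. That bound is one-sided. When it is poor, one cannot tell whether the sequence is slow or the analysis is loose. This leaves the underlying question open: \emph{given an arbitrary momentum sequence, how fast is \eqref{eq:apg} in the worst case?} We answer it for $\mu>0$ and $\theta_k\in[0,1]$, up to a factor that is smaller than any power of $\kappa$.

\subsection{Prior works}
Upper bounds for sequences other than Nesterov's were given by Attouch and Cabot \cite{AC}, Apidopoulos et al.\ \cite{AAD}, and Li and Wang \cite{LW25}. Under strong convexity, Bao et al.\ \cite{BCL} proved linear convergence for the rule designed for convex problems, and Li and Wang \cite{LW26} treated every constant momentum in $[0,1)$. Pokutta and Stellato \cite{PS} found the exact asymptotic rate of the standard constant momentum on smooth problems. Performance estimation \cite{DT,THG} evaluates the worst case of a given finite sequence by a semidefinite program, but does not describe its dependence on the sequence. We know of no earlier two-sided estimate of the present kind for general sequences.

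Quadratics are known to mispredict the behavior of the heavy-ball method \cite{LRP,GTD}. For frictionless dynamics with restarts, Wang \cite{Wang} obtained acceleration on quadratics from Chebyshev restart times. Fu and Wibisono \cite{FW} obtained acceleration in expectation on general convex functions from random restarts.

Several of our ingredients are classical. Energy and virial estimates underlie the Lyapunov analysis of inertial methods; see \cite{SBC}. The theory of damped oscillators shows that friction applied near turning points is ineffective \cite{HKT,PuS}. We also use convex interpolation \cite{THG} and, as in oracle lower bounds \cite{Nes}, a supply of new orthogonal directions.

\subsection{Contributions of this paper}
Put $q=1/\kappa$, and call $\gamma_k=1-\theta_k^2$ the \emph{friction}. Let $W_N$ be the worst-case value of $(F(x_N)-F^*)/(F(x_0)-F^*)$, over all dimensions.

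\textbf{Main results in brief.}
Imagine a ball that must get through $N$ time steps. It may coast at unit speed, paying $q+\gamma_k$ per step. It may also be thrown against a gravity $a\ge\sqrt q$ of its choice. Its velocity then follows $u_{k+1}=\theta_ku_k+a$ from $-1$ to $1$, and it pays $a^2+\gamma_ku_k^2$ per step. An unfinished throw costs one extra unit. The \emph{action} $\cA_N$ is the least total payment. Theorem~\ref{thm:main} states that, for $\kappa\ge4$ and every prescribed sequence in $[0,1]$,
\[
e^{-C\sqrt{\log\kappa}}\,(1+\cA_N)\ \le\ 1+\log(1/W_N)\ \le\ C\log\kappa\,(1+\cA_N),
\]
with an absolute constant $C$. In particular, a family of sequences has worst-case rate $\kappa^{-1/2+o(1)}$ if and only if its action per step is $\kappa^{-1/2+o(1)}$.

The formula identifies three obstructions to acceleration. With too little friction the ball coasts cheaply. With too much it sinks slowly under the weakest gravity. With badly placed friction it is at the top of a throw whenever the friction acts. The left inequality shows that there is no other obstruction at the level of exponents. The right inequality shows that one smooth convex function can exploit any succession of the three.

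The third obstruction can be invisible on quadratics. Theorem~\ref{thm:quad} gives a periodic sequence with rate at least $c/(\sqrt\kappa\log\kappa)$ on all quadratics and worst-case rate $O(\log\kappa/\kappa)$.

\textbf{Organization.}
Section~\ref{sec:pre} proves two stepwise inequalities, and Section~\ref{sec:action} defines the action. Section~\ref{sec:upper} proves the convergence guarantee. Section~\ref{sec:stall} constructs a function on which the method stalls during an interval of small action, and Section~\ref{sec:chain} chains such functions. Section~\ref{sec:apps} evaluates the action for specific sequences. Section~\ref{sec:disc} discusses the limits of the results.

\section{Preliminaries}\label{sec:pre}
\begin{assumption}[problem and momentum]\label{ass}\
\begin{enumerate}
\item $f$ is $L$-smooth and $\mu$-strongly convex on a Euclidean space, with $\mu>0$ and $\kappa=L/\mu\ge4$.
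\item $g$ is proper, closed and convex. The function $F=f+g$ has minimizer $x^*$ and minimum $F^*$.
\item $\theta_k\in[0,1]$ for all $k$, and $T_L(y)=\prox_{g/L}(y-L^{-1}\nabla f(y))$.
\end{enumerate}
\end{assumption}
For fixed $\kappa$ and $\theta$, define
\[
W_N=\sup\frac{F(x_N)-F^*}{F(x_0)-F^*},\qquad
\rate(\theta)=\liminf_{N\to\infty}\frac1N\log\frac1{W_N}.
\]
The supremum is over all dimensions, all problems in Assumption~\ref{ass} and all $x_0\in\dom g\setminus\{x^*\}$. We normalize $L=1$ and $F^*=0$, so that $\mu=q$. Intervals of indices consist of integers. Unnamed constants $C,c>0$ and the constants in $O(\cdot)$ are absolute. We write $X\approx Y$ when $X/Y$ lies between $e^{-C\sqrt{\log\kappa}}$ and $e^{C\sqrt{\log\kappa}}$. Note that $\gamma_k/2\le1-\theta_k\le\gamma_k$.

The velocity, the energy and the energy drop are
\[
v_k=x_k-x_{k-1},\qquad E_k=F(x_k)+\tfrac12\|v_k\|^2,\qquad \Delta_k=E_k-E_{k+1}.
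\]

\begin{lemma}[stepwise inequalities]\label{lem:step}
For each $k\ge0$ there is $h_{k+1}\in\partial F(x_{k+1})$ such that
\begin{equation}\label{eq:diss}
\Delta_k\ge\tfrac12\|h_{k+1}\|^2+\tfrac14(q+\gamma_k)\|v_k\|^2 .
\end{equation}
For $z\in\dom g$, the quantity $V_k^z=\ip{v_k}{x_k-z}$ satisfies
\begin{equation}\label{eq:vir}
V^z_{k+1}\le\theta_kV^z_k+F(z)-F(x_{k+1})+\tfrac12\|v_k\|^2+\tfrac12\|v_{k+1}\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
Write $y=y_k$ and $x=x_{k+1}$. Then $s=y-x-\nabla f(y)\in\partial g(x)$. The function $\psi=\frac12\|\cdot\|^2-f$ is convex and $1$-smooth, and $h_{k+1}:=\nabla f(x)+s$ equals $\nabla\psi(y)-\nabla\psi(x)$. The Bregman divergence of $\psi$ between $x$ and $y$ is therefore at least $\frac12\|h_{k+1}\|^2$ \cite[Theorem 2.1.5]{Nes}. This says that
\[
f(x)\le f(y)+\ip{\nabla f(y)}{x-y}+\tfrac12\|x-y\|^2-\tfrac12\|h_{k+1}\|^2 .
\]
Combine it with $f(z)\ge f(y)+\ip{\nabla f(y)}{z-y}+\frac q2\|z-y\|^2$ and $g(z)\ge g(x)+\ip s{z-x}$ to get
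\[
F(x)+\tfrac12\|x-z\|^2+\tfrac12\|h_{k+1}\|^2\le F(z)+\tfrac{1-q}2\|y-z\|^2 .
\]
The choice $z=x_k$ gives \eqref{eq:diss}, because $1-(1-q)\theta_k^2\ge\max(q,\gamma_k)$. For \eqref{eq:vir}, substitute
\begin{equation}\label{eq:dist}
\|x_{k+1}-z\|^2=\|x_k-z\|^2+2V^z_{k+1}-\|v_{k+1}\|^2
\end{equation}
and $\|y-z\|^2=\|x_k-z\|^2+2\theta_kV_k^z+\theta_k^2\|v_k\|^2$.
\end{proof}

\section{The action of a momentum sequence}\label{sec:action}
\begin{definition}[plans and action]
A \emph{flight} on $[m,n)$ consists of a number $a\ge\sqrt q$ and real numbers $u_m,\dots,u_n$ such that
\[
u_{k+1}=\theta_ku_k+a\qquad(m\le k<n).
\]
It is \emph{complete} if $u_m\le-1$ and $u_n\ge1$.

A \emph{plan} on an interval is a partition into subintervals, each of which either carries a flight or is declared a \emph{coast}. Step $k$ costs $a^2+\gamma_ku_k^2$ in a flight and $q+\gamma_k$ in a coast. The sum of the step costs is the \emph{running cost}. The \emph{cost} of the plan is its running cost plus the number of incomplete flights. The \emph{action} $\cA[m,n)$ is the least cost of a plan on $[m,n)$, and $\cA_N=\cA[0,N)$.
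\end{definition}
\begin{remark}
The cheapest flight on an interval is found from two convex quadratic programs in the two variables $(a,u_m)$. So the minimum is attained, and $\cA_N$ is the length of a shortest path in a graph with $N+1$ vertices. Every step costs at least $q$. Joining and cutting plans gives
\begin{equation}\label{eq:add}
\cA[m,n)\le\cA[m,l)+\cA[l,n)\le\cA[m,n)+2 .
\end{equation}
\end{remark}

\begin{theorem}[worst-case rate of every sequence]\label{thm:main}
There is an absolute constant $C$ such that, for all $\kappa\ge4$, all prescribed sequences $\theta$ in $[0,1]$ and all $N\ge1$,
\[
e^{-C\sqrt{\log\kappa}}\,(1+\cA_N)\le1+\log(1/W_N)\le C\log\kappa\,(1+\cA_N).
\]
Both inequalities remain true if the supremum defining $W_N$ is restricted to $g=0$. In particular, $\rate(\theta)\approx\liminf_N\cA_N/N$.
\end{theorem}

Both halves of the proof use the next lemma. A \emph{ball sequence} on $[m,n]$ is a solution of $\tau_{k+1}=\theta_k\tau_k+1$. We put $R(\tau)=\sum_{k=m}^{n-1}(1+\gamma_k\tau_k^2)$.

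\begin{lemma}[ball sequences]\label{lem:ball}
Let $\tau,\tau'$ be ball sequences on $[m,n]$, and let $m\le i\le j\le n$.
\begin{enumerate}
\item $2\sum_{k=i+1}^j\tau_k=\tau_j^2-\tau_i^2+\sum_{k=i}^{j-1}(1+\gamma_k\tau_k^2)$.
\item The difference $D=\tau'-\tau$ does not change sign, and $D_i^2=D_j^2+\sum_{k=i}^{j-1}\gamma_kD_k^2$.
\item If $\tau_j\le0$, then $\tau_i\le\tau_j$ and $\theta_k>0$ for $m\le k<j$. If $\tau_i\ge0$, then $\tau_j\ge0$ and $\tau_j^2\ge\tau_i^2-R(\tau)$.
\item Suppose that $Q_{k+1}\ge\theta_kQ_k+1$ on $[m,n)$. Let $k_\circ$ be the last index with $Q_{k_\circ}\le0$, or $m$ if there is none. Then there is a ball sequence with $\tau_{k_\circ}=0$ and $|\tau_k|\le|Q_k|+1$ on $[m,n]$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), square $\theta_k\tau_k=\tau_{k+1}-1$ and sum. For (ii), use $D_{k+1}=\theta_kD_k$. For (iii), note that $\tau_{k+1}\le0$ forces $\theta_k>0$ and $\tau_k\le\tau_{k+1}-1$, while $\tau_k\ge0$ gives $\tau_{k+1}^2\ge\tau_k^2-\gamma_k\tau_k^2$. In (iv) we have $\theta_k>0$ for $k<k_\circ$ in the same way. Backward induction gives $Q_k\le\tau_k\le0$ for $k<k_\circ$. Forward induction gives $0<\tau_k\le Q_k+1$ for $k>k_\circ$.
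\end{proof}

\section{The action and the convergence rate}\label{sec:upper}
We show that a trajectory which loses little energy yields a cheap plan. Put
\[
M=\lceil\sqrt{\log\kappa}\,\rceil,\qquad B=2\cdot4^M\kappa^{1/M},\qquad\delta=10^{-6}B^{-2}.
\]
Then $\delta\ge e^{-C\sqrt{\log\kappa}}$.

\begin{proposition}[small energy loss implies small action]\label{prop:epoch}
If $m<n$ and $E_n\ge(1-\delta)E_m>0$, then $\cA[m,n)\le5$.
\end{proposition}
\begin{proof}
After replacing $F$ by $\lambda^{-2}F(\lambda\,\cdot)$ for a suitable $\lambda$, we may assume $E_m=1$. Call an index $k\in(m,n)$ \emph{slow} if $\|v_k\|\le1/(200B)$. We will cover the slow indices by flights and coast elsewhere. In Steps 1--4, fix a slow index $k$.

\emph{Step 1: a length scale.}
For $0\le j\le M$, let $D_j$ be the distance from $x_k$ to $\{F\le1-4^{-j}\}$. Strong convexity gives $D_0\le\sqrt{2\kappa}$. We have $F(x_k)\ge1-4^{-M}/2$, and $\|h_k\|\le\sqrt{2\delta}$ by \eqref{eq:diss}. Hence $D_M\ge4^{-M}/(2\sqrt{2\delta})\ge200$. So some $j\in[1,M]$ has $D_{j-1}\le\kappa^{1/M}D_j$. Put $d=d(k)=D_j$ and $\eta=4^{-j}$. Choose $z$ with $F(z)\le1-4\eta$ and $\|z-x_k\|=D_{j-1}$.

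Let $J\subset[m,n]$ be the largest interval containing $k$ on which $\|x_i-x_k\|<d$. For $i\in J$,
\begin{equation}\label{eq:onJ}
1-\eta<F(x_i)\le1,\qquad\|v_i\|^2\le2\eta,\qquad\|x_i-z\|\le\eta Bd .
\end{equation}

\emph{Step 2: a ball sequence.}
By \eqref{eq:vir} and \eqref{eq:onJ}, the numbers $Q_i=-V_i^z/\eta$ satisfy $Q_{i+1}\ge\theta_iQ_i+1$ whenever $i,i+1\in J$. Lemma~\ref{lem:ball}(iv) gives a ball sequence $\tau$ on $J$ with $|\tau_i|\le Bd\|v_i\|+1$. The subgradient inequality between $x_{i+1}$ and $z$ gives $\|h_{i+1}\|\ge1/(Bd)$. With \eqref{eq:diss}, it follows that
\begin{equation}\label{eq:ptw}
1+\gamma_i\tau_i^2\le3+2B^2d^2\gamma_i\|v_i\|^2\le8B^2d^2\Delta_i .
\end{equation}
Consequently
\begin{equation}\label{eq:small}
R:=R(\tau)\le10^{-4}d^2,\qquad \tau_i^2\le10^{-4}d^2\quad\text{for every slow }i\in J .
\end{equation}

\emph{Step 3: the ball sequence controls displacement.}
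Let $i<l$ lie in $J$, and let $\tau'$ be the ball sequence on $[i,l]$ with $\tau'_i=0$. Apply \eqref{eq:vir} with reference point $x_i$. By \eqref{eq:onJ} and induction, $V_t^{x_i}\le3\eta\tau'_t$. Now \eqref{eq:dist}, Lemma~\ref{lem:ball}(i),(ii) and $\eta\le1/4$ give
\begin{equation}\label{eq:disp}
\|x_l-x_i\|^2\le3\eta\bigl((\tau'_l)^2+R(\tau')\bigr)\le3(\tau_i^2+\tau_l^2+R).
\end{equation}

\emph{Step 4: a flight around $k$.}
Let $I(k)=[b,b']\subset J$ be the largest interval containing $k$ on which $\|x_i-x_k\|<d/3$. We claim that every slow $k'\in J$ lies in $[b,b')$. For $l$ between $k$ and $k'$, Lemma~\ref{lem:ball}(iii) and \eqref{eq:small} give $\tau_l^2\le2\cdot10^{-4}d^2$. Then \eqref{eq:disp} gives $\|x_l-x_k\|\le0.04d$. Each step has length at most $\sqrt2<d/100$, and $k'<n$, so the claim follows.

If $b'<n$, then $\|x_{b'}-x_k\|\ge0.32d$. So $|\tau_{b'}|\ge d/6$ by \eqref{eq:small} and \eqref{eq:disp}. Since $|\tau_k|\le d/100$, Lemma~\ref{lem:ball}(iii) forces $\tau_{b'}\ge d/6$. In the same way, $\tau_b\le-d/6$ if $b>m$. Put $a=6/d\ge\sqrt q$ and $u=a\tau$. This is a flight on $[b,b')$, and it is complete unless $b=m$ or $b'=n$. By \eqref{eq:ptw}, its step $i$ costs at most $288B^2\Delta_i$.

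\emph{Step 5: disjoint flights.}
Among the slow indices not yet covered by a selected flight, repeatedly select one with the largest $d(k)$, together with its flight. Suppose that $k'$ is selected after $k$ and that $I(k')$ meets $I(k)$. On $I(k)\cup I(k')$ we have $\|x_i-x_k\|<d(k)/3+2d(k')/3\le d(k)$. Thus $k'$ lies in the interval $J$ of $k$. By Step 4 it was already covered, a contradiction. So the selected intervals are disjoint, and at most two selected flights are incomplete.

Coast on all the other steps. Step $m$ costs at most $2$. Any other coasting step $i$ is not slow, so it costs at most $4(200B)^2\Delta_i$ by \eqref{eq:diss}. The plan costs at most $2+2+4(200B)^2\delta\le5$.
\end{proof}

\begin{theorem}[convergence guarantee]\label{thm:upper}
Under Assumption~\ref{ass}, every trajectory of \eqref{eq:apg} with $x_0\in\dom g$ satisfies
\[
F(x_N)-F^*\le\exp\bigl(\delta-\delta\cA_N/7\bigr)\,(F(x_0)-F^*).
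\]
\end{theorem}
\begin{proof}
We may assume $E_N>0$. Starting from time $0$, close an interval at the first time when the energy falls below $1-\delta$ times its value at the start of that interval. At most $\delta^{-1}\log(E_0/E_N)$ intervals are closed by time $N$, and at most one more remains. Each has action at most $7$: use Proposition~\ref{prop:epoch} and coast on the last step. Hence $\cA_N\le7+7\delta^{-1}\log(E_0/E_N)$. Finally, $E_0=F(x_0)$ and $E_N\ge F(x_N)$.
\end{proof}
\begin{remark}
This proves the left inequality of Theorem~\ref{thm:main}. The argument concerns one trajectory at a time. It therefore also applies to adaptively chosen momenta in $[0,1]$, with the action of the realized sequence.
\end{remark}

\section{Realizing a cheap plan by a convex function}\label{sec:stall}
It is convenient to work with proximal point steps; Section~\ref{sec:chain} converts them to gradient steps. Put $\nu=4q\le1$. For a finite convex function $g$, let $G=g+\frac\nu2\|\cdot\|^2$ and consider $x_{k+1}=\prox_G(y_k)$. Equivalently,
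\begin{equation}\label{eq:run}
h_{k+1}:=\theta_kv_k-v_{k+1}\in\partial G(x_{k+1}).
\end{equation}
In this section and the next, $E_k=G(x_k)+\frac12\|v_k\|^2$.

\begin{definition}[run]
A \emph{run from time $m$} is a solution of \eqref{eq:run} for $k\ge m$ in some Euclidean space, with $g\ge0$ and $g(0)=0$. The points $x_{m-1},x_m$ are arbitrary.
\end{definition}

\begin{lemma}[energy balance]\label{lem:energy}
Solutions of \eqref{eq:run} satisfy $E_k-E_{k+1}\ge\frac12\|h_{k+1}\|^2$. For a run, also $E_k\ge(1+\nu)E_{k+1}$. If $h_k\in\partial G(x_k)$, then $\tilde E_k=E_k+\ip{h_k}{v_k}$ satisfies
\[
\tilde E_k-\tilde E_{k+1}\le\gamma_k\|v_k\|^2+\|h_k\|^2+\|h_{k+1}\|^2 .
\]
\end{lemma}
\begin{proof}
Squaring $\theta_kv_k=v_{k+1}+h_{k+1}$ gives
\[
E_k-E_{k+1}=\tfrac12\gamma_k\|v_k\|^2+\tfrac12\|h_{k+1}\|^2+\bigl[G(x_k)-G(x_{k+1})+\ip{h_{k+1}}{v_{k+1}}\bigr].
\]
The bracket is at least $\frac\nu2\|v_{k+1}\|^2$. For a run, $\frac12\|h_{k+1}\|^2\ge\nu G(x_{k+1})$. This proves the first two claims. For the third, use
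\[
G(x_k)-G(x_{k+1})\le-\ip{h_k}{v_{k+1}}=-\ip{h_k}{v_k}+(1-\theta_k)\ip{h_k}{v_k}+\ip{h_k}{h_{k+1}},
\]
together with Young's inequality and $(1-\theta_k)^2\le\gamma_k$.
\end{proof}

Call a plan on $[m,n)$ \emph{unbroken} if each of its flights starts at time $m$ or with a value at most $-1$, and ends at time $n$ or with a value at least $1$.

\begin{proposition}[stalling]\label{prop:stall}
There is an absolute constant $\eps>0$ with the following property. If $[m,n)$ has an unbroken plan of running cost at most $\eps$, then some run from time $m$ has $E_n\ge E_m/2>0$.
\end{proposition}

The run will follow a polygon at nearly unit speed and come to rest at a vertex during each flight. The difficulty is that a particle which comes to rest retraces its path, so it cannot adjust the time of its next stop. We send it back with a tiny deflection and amplify that deflection by a sequence of convex lenses.

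Put $\phi=10^{-8}$, and define $\varrho>0$ by $(1+\varrho^2)^{-1}=\sqrt{1-\phi^2}$. We use small absolute parameters $\eta,\omega,\eps$, fixed in this order. In this section, $C$, $c$ and $O(\cdot)$ do not depend on them. We write $o(1)$ for a quantity bounded by a function of $(\omega,\eps)$ alone which tends to zero when first $\eps\to0$ and then $\omega\to0$.

\subsection{A timetable for the run}
Only the steps in $[m,n)$ matter for the proposition, so set $\theta_k=1$ for all other integers $k$. If the first piece of the plan is a flight with $u_m\ge1$, then $u_k^2\ge1-\eps$ throughout that flight by Lemma~\ref{lem:ball}(iii). Replace it by a coast, which at most doubles its running cost. Do the same if the last piece is a flight with $u_n\le-1$.

Now prolong the first and last flights until they are complete. Each prolongation costs at most $2a+a^2\le3\sqrt\eps$. Append at each end one more complete flight with $a=\sqrt q\le\sqrt\eps$. We obtain a plan of cost $O(\sqrt\eps)$ in which every flight is complete. Its first flight precedes $m$, and its last flight follows $n$.

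\begin{lemma}[rests]\label{lem:rest}
For each flight put $T=1/a\le\sqrt\kappa$ and $\ell=\omega^2T$. The flight carries a ball sequence $\tau$ and indices $b<k_\circ<b'$ such that
\[
\tau_b=-(1+o(1))\ell,\qquad\tau_{k_\circ}=0,\qquad\tau_{b'}=(1+o(1))\ell .
\]
The interval $[b,b')$, called a \emph{rest}, is at least $T/4$ steps from both ends of the flight. Moreover,
\begin{equation}\label{eq:budget}
\sum_{\text{flights}}\Bigl(\frac{R(\tau)}{\ell^2}+\frac1\ell\Bigr)=o(1),\qquad
\sum_{k\text{ outside the rests}}\gamma_k=o(1).
\end{equation}
\end{lemma}
\begin{proof}
Let $\mathsf c$ be the cost of the flight. Then $Q=u/a$ is a ball sequence with $R(Q)=\mathsf cT^2$. Lemma~\ref{lem:ball}(iv) gives $\tau$ with $R:=R(\tau)\le3\mathsf cT^2=o(\ell^2)$. Since $0<Q_{k_\circ+1}\le1=\tau_{k_\circ+1}$, Lemma~\ref{lem:ball}(ii) gives
\[
\max_k|\tau_k-Q_k|^2\le1+2R+2R(Q)=o(T^2).
\]
So $\tau$ goes from below $-T/2$ to above $T/2$. Its increments are at most $1+\sqrt R=o(\ell)$ in absolute value.

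Let $b$ and $b'$ be the first indices with $\tau_b\ge-\ell$ and $\tau_{b'}\ge\ell$. Outside $[b,b')$ we have $|\tau_k|\ge\ell/2$ by Lemma~\ref{lem:ball}(iii). Over that part of the flight, $\sum\gamma_k\le4R/\ell^2$ and $\sum|\tau_{k+1}-\tau_k-1|\le2R/\ell=o(\ell)$. The second bound gives the distances $T/4$. Hence $\mathsf c\ge a^2T/2=1/(2T)$. Summing over flights and coasts bounds both sums in \eqref{eq:budget} by $O(\sqrt\eps/\omega^4)$.
\end{proof}

\begin{lemma}[polygon]\label{lem:poly}
There are radii $r_0,\dots,r_p>0$ and a set of indices, called \emph{stops}, with the following properties. The stops include $0$ and $p$ and correspond in order to the flights. With $s_i=(r_i^2+r_{i+1}^2)^{1/2}$:
\begin{enumerate}
\item $c\le r_{i+1}/r_i\le C$, $\nu r_i^2=o(1)$ and $\sum_i1/(\omega r_i)=o(1)$;
\item a stop has radius $r_i=\omega T$, and its neighbors have radius $\varrho r_i$;
\item for consecutive stops $i<i'$, the sum $s_i+\dots+s_{i'-1}$ equals the number of steps between their rests.
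\end{enumerate}
\end{lemma}
\begin{proof}
Consider consecutive stops with radii $r=\omega T$ and $r'=\omega T'$. Their rests are $D\ge(T+T')/4$ steps apart. For an integer $t\ge2+\lceil|\log_2(r/r')|\rceil$, place between them the radii
\[
\min\bigl(\omega\sqrt\kappa,\ 2^j\varrho r,\ 2^{t-j}\varrho r'\bigr),\qquad j=0,\dots,t .
\]
This list begins with $\varrho r,2\varrho r$ and ends with $2\varrho r',\varrho r'$. For the smallest $t$, the sum in (iii) is $O(r+r')\le D$. Raising $t$ by one inserts a single radius, at most twice the largest one in the list. Take the largest $t$ for which the sum is at most $D$. Enlarging the largest radius in the list by a bounded factor then makes the sum equal to $D$. The reciprocals of these radii add up to $O(1/r+1/r'+qD/\omega^2)$. Now (i) follows from \eqref{eq:budget} and $\sum qD=O(\sqrt\eps)$.
\end{proof}

Let $e_0,\dots,e_p$ be orthonormal. Put $P_i=r_ie_i$ and $d_i=(P_{i+1}-P_i)/s_i$. The \emph{timetable} travels along $P_0,P_1,\dots,P_p$ at unit speed and waits at each stop during its rest. By the choice of $\varrho$, the angle between $d_i$ and $-d_{i-1}$ at an interior stop is acute and has sine $\phi$.

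For $i\ge1$, define the time $k_i$ as follows. At a stop with rest $[b,b')$, put $k_i=b-\lceil3\omega r_i\rceil$. At any other vertex, let $k_i$ be the integer part of the scheduled time.

\subsection{Turning at a vertex}
\begin{lemma}[turns]\label{lem:turn}
Let $0<i<p$ and $\ell=\omega r_i$. Suppose that $x_{k_i}=X$ and $v_{k_i}=Sd$, where $\|X\|\le2r_i$, $\|d\|=1$ and $|S-1|\le10^{-3}$. Let $d'$ be a unit vector. At a stop, assume that the angle between $d'$ and $-d$ is acute, with sine in $[0.99\phi,1.01\phi]$. At any other vertex, assume $\|d-d'\|\ge1$. Then there is a finite convex function $\psi$ with $\psi(X)=0$ for which \eqref{eq:run}, with $g=\max(\psi,0)$, has the following properties.
\begin{enumerate}
\item Each subgradient of $\psi$ is a positive multiple of some $\mathbf n\in\spn(X,d,d')$. Here $\|\mathbf n-d\|\le1/50$ at a stop, and $\mathbf n=d-d'$ otherwise.
\item The iterates stay within $O(\ell)$ of $X$ until a time $k_i'$, which is within $O(\ell)$ of the scheduled departure. At that time $\psi<0$ and the velocity is $Sd'+o(1)$.
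\item On $[k_i,k_i')$ we have $\|v_k\|\le2$ and $\|h_{k+1}\|=O(1/\ell)$, and
\[
\sum_{k_i\le k<k'_i}\bigl(\gamma_k\|v_k\|^2+\|h_{k+1}\|^2\bigr)=O\bigl(1/\ell+R/\ell^2+\Gamma\bigr).
\]
Here $\Gamma$ is the total friction of those steps that lie outside the rests. At a stop $R=R(\tau)$, and otherwise $R=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose first that $i$ is not a stop. Take $\mathbf n=d-d'$ and $\psi(x)=\ip{\mathbf n}{x-X}/\ell$. During $O(\ell)$ steps, friction and the force $\nu x$ change the velocity by $o(1)$. So while $\psi>0$,
\[
v_k=Sd-\frac{k-k_i}\ell\,\mathbf n+o(1).
\]
Since $\ip{\mathbf n}d=\|\mathbf n\|^2/2$, the iterates leave $\{\psi\ge0\}$ after $(S+o(1))\ell$ steps, with velocity $Sd'+o(1)$. All three claims follow.

Now let $i$ be a stop, with $\tau,b,k_\circ,b'$ from Lemma~\ref{lem:rest}.

\emph{Step 1: the function.}
Let $d^\perp$ be a unit vector orthogonal to $d$ in $\spn(d,d')$; its sign is chosen in Step 5. We use the coordinates $\xi=\ip d{x-X}/\ell$ and $\zeta=\ip{d^\perp}{x-X}/\ell$. The corresponding components of $v$ are $\sigma$ and $w$. One \emph{time unit} means $\ell$ steps. Put $J=\lfloor\frac12\log_2\ell\rfloor$ and, for $0\le j\le J$,
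\[
\chi_j=2-2^{-j},\quad t_j=10^{-3}2^{-j},\quad K_j=2\phi\,8^{-j},\quad Z_j=2^{-j}K_j,\quad H_j=\frac{K_j}{2t_j}.
\]
Then $\sum H_j\le10^{-4}$ and $1/(t_J\ell)=o(1)$. Put $\iota=Z_J/40=O(\ell^{-2})$ and define
\[
\Psi(\xi,\zeta)=\frac\xi{100}+\sum_{j=0}^JH_j\max\bigl(|\xi-\chi_j|-t_j,\ \lambda_j|\zeta|\bigr)+A\max(\xi-\bar\xi-\iota\zeta,\ 0).
\]
Here $\lambda_j=1$ for $j\ge1$. The numbers $\bar\xi$ and $A,\lambda_0\in[0,1]$ are chosen below. We call the $j$th summand a \emph{lens} and the last term the \emph{mirror}. Let
\[
\psi(x)=\Psi(\xi,\zeta)-\Psi(0,0)-\nu\ip X{x-X}.
\]
This function is convex, and (i) holds because $\iota=o(1)$ and $\nu\ell\|X\|=o(1)$.

By (i), $\psi>0$ at the points of the plane $X+\spn(d,d')$ with $\xi>0$ and $|\zeta|\le\xi$. Where $\psi>0$, the function $G$ equals $\Psi+\frac\nu2\|x-X\|^2$ up to a constant. So, as long as $\xi>0$ and $|\zeta|\le\xi$, the iterates stay in this plane and satisfy
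\begin{equation}\label{eq:plane}
\begin{aligned}
(\xi,\zeta)_{k+1}&=(\xi,\zeta)_k+\ell^{-1}(\sigma,w)_{k+1},\\
(\sigma,w)_{k+1}&\in\theta_k(\sigma,w)_k-\ell^{-1}\bigl(\partial\Psi(\xi_{k+1},\zeta_{k+1})+\nu'(\xi,\zeta)_{k+1}\bigr),
\end{aligned}
\end{equation}
where $\nu'=\nu\ell^2=o(1)$. This condition holds throughout Steps 2--4.

\emph{Step 2: the ascent.}
Omit the mirror until time $b$. By symmetry, $\zeta_k=w_k=0$. For three time units the deceleration is $0.01\pm10^{-4}$, up to a total error $o(1)$. Hence $\sigma_b\in[0.96,0.98]$ and $\xi_b\in[2.9,3]$. Put $\bar\xi=\xi_b$. The mirror is nonnegative and vanishes at these iterates, so restoring it does not change them. They do not depend on $A$ or $\lambda_0$.

\emph{Step 3: the rest.}
Where the mirror is positive and $|\zeta|\le1/2$, the function $\Psi$ is affine. With $A_0=0.01+\sum H_j$, the system \eqref{eq:plane} becomes
\begin{equation}\label{eq:lin}
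\begin{aligned}
\sigma_{k+1}&=\theta_k\sigma_k-\alpha_{k+1}/\ell,&\alpha_k&=A+A_0+\nu'\xi_k,\\
w_{k+1}&=\theta_kw_k+\beta_{k+1}/\ell,&\beta_k&=A\iota-\nu'\zeta_k .
\end{aligned}
\end{equation}
We first solve these linear equations on $[b,b'+\lceil\ell\rceil]$. On this interval $\tau$ ends at $(2+o(1))\ell$, and $\sum|\tau_k|=O(\ell^2)$ by Lemma~\ref{lem:ball}(i).

The pair $(\sigma,\alpha)$ satisfies a homogeneous system, because $\alpha_{k+1}-\alpha_k=\nu'\sigma_{k+1}/\ell$. Solve it forward and backward from the value $(0,\alpha_\circ)$ at time $k_\circ$. The backward solution exists by Lemma~\ref{lem:ball}(iii). Then $-\ell\sigma_k$ equals $\tau_k$ times a weighted mean of the $\alpha_j$. Therefore
\[
\max_k|\alpha_k-\alpha_\circ|\le\nu'\ell^{-2}\max_k|\alpha_k|\sum_k|\tau_k|=o(1)\max_k|\alpha_k|,
\]
and so $\sigma_k=-(1+o(1))\alpha_\circ\tau_k/\ell$. Choose $\alpha_\circ$ so that $\sigma_b$ has the value found in Step 2. Then choose $A$ so that $\alpha_b=A+A_0+\nu'\bar\xi$. We get $\alpha_\circ=\sigma_b+o(1)$ and $A\in[0.9,1]$. Lemma~\ref{lem:ball}(i) gives
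\begin{equation}\label{eq:height}
\xi_k-\bar\xi=\tfrac12\alpha_\circ(1-\tau_k^2/\ell^2)+o(1).
\end{equation}

Let $\tau'$ be the ball sequence that starts from $\tau'_b=0$. By Lemma~\ref{lem:ball}(ii), we have $\tau_k\le\tau_k'\le\tau_k+|\tau_b|$ and $R(\tau')\le2R+2\tau_b^2$. The same argument as for $\sigma$ gives $w_k=(1+o(1))A\iota\tau'_k/\ell$ and $\zeta_k=O(\iota)$.

Let $k^*$ be the last index such that $\xi_k-\bar\xi-\iota\zeta_k>0$ on all of $(b,k^*]$. This expression increases while $\tau_k\le-\ell/2$, and afterwards $\tau_k$ stays above $-\ell/2$. So \eqref{eq:height} gives $\tau_{k^*}=(1+o(1))\ell$. Up to time $k^*$, the solution of \eqref{eq:lin} is the actual trajectory. At time $k^*$, using Lemma~\ref{lem:ball}(i) for $\tau'$, we have
\begin{equation}\label{eq:seed}
\xi=\bar\xi+o(1),\qquad\sigma=-\sigma_b+o(1),\qquad0.8\iota\le w\le2.1\iota,\qquad0\le\zeta\le4\iota .
\end{equation}
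After $k^*$ we have $\tau_k\ge\ell/2$. Hence $k^*=b'+O(\ell)$, and the friction in the remaining part of the rest is at most $4R/\ell^2=o(1)$. The formulas for $\sigma_k$ and $w_k$ also give
\begin{equation}\label{eq:restloss}
\sum_{b\le k<k^*}\gamma_k\|v_k\|^2=O(R/\ell^2+\iota^2).
\end{equation}

\emph{Step 4: the lenses.}
The mirror acts on at most two further steps, changing $\sigma$ by $o(1)$ and $w$ by $o(\iota)$. The remaining longitudinal force is at most $0.0101+o(1)$ and, up to $o(1)$, does not oppose the motion. So $0.95\le-\sigma\le1.05$ for the next four time units.

Call $\{|\xi-\chi_j|\le1.1t_j\}$ \emph{zone $j$}. The zones are crossed in the order $J,J-1,\dots,0$. We claim that, just before zone $j$ is entered,
\begin{equation}\label{eq:lens}
|w|\le K_j/4,\qquad Z_j/100\le|\zeta|\le Z_j/4 .
\end{equation}
For $j=J$ this follows from \eqref{eq:seed}. Indeed, the travel time to zone $J$ lies in $[0.75,1.1]$, so $\iota/2\le\zeta\le7\iota$ on arrival.

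Assume \eqref{eq:lens} for $j$, with $\lambda_j=1$. In the estimates below, $|\zeta|\le2Z_j\le t_j/100$ until the next zone is reached. In a single step the forces can add only $O(\ell^{-2})=o(t_J)$ to $\zeta$. Thus, by induction on the steps, no lens exerts a transverse force outside its own zone. Friction and the term $\nu'\zeta$ change $w$ by $o(K_j)$.

Crossing zone $j$ takes at most $2.4t_j$ time units, and the transverse force is at most $H_j$. So $|w|\le1.5K_j$, and $\zeta$ changes by at most $0.004Z_j$ and keeps its sign. The force points toward the axis $\zeta=0$. It equals $H_j$ while $|\xi-\chi_j|\le t_j$, which lasts at least $1.8t_j$ time units. The total impulse therefore lies in $[0.9K_j,1.2K_j]$. After the zone, $w$ has the sign opposite to that of the entering $\zeta$, and
\begin{equation}\label{eq:kick}
0.6K_j\le|w|\le1.5K_j .
\end{equation}
If $j\ge1$, the travel time to zone $j-1$ is between $0.94\cdot2^{-j}$ and $1.06\cdot2^{-j}$. The iterates cross the axis and arrive with $0.3Z_j\le|\zeta|\le1.6Z_j$. Since $K_{j-1}=8K_j$ and $Z_{j-1}=16Z_j$, this proves \eqref{eq:lens} for $j-1$.

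\emph{Step 5: the exit.}
Consider the state one time unit after zone $1$ is left. This time does not depend on $\lambda_0$, and at this time $0.4\le\xi\le0.6$. For $\lambda_0=1$, \eqref{eq:kick} gives $|w|\ge1.2\phi$. Choose the sign of $d^\perp$ so that this deflection is toward $d'$. For $\lambda_0=0$, \eqref{eq:lens} gives $|w|\le0.6\phi$. The iterates depend continuously on $\lambda_0$, so some $\lambda_0$ gives $w=S\ip{d'}{d^\perp}$.

From then on, the part of the velocity orthogonal to $d$ changes by $o(1)$. Let $k_i'$ be the first later time with $\xi\le-1/2$. By (i), $\psi<0$ there. The turn has at most $R+O(\ell)$ steps, and $\|h_{k+1}\|=O(1/\ell)$. Together with \eqref{eq:restloss}, this proves (iii).

By (iii) and Lemma~\ref{lem:energy}, with $h_{k_i}=\nu X$, the energy changes by $o(1)$. At both ends of the turn, $G=\frac\nu2\|x\|^2=o(1)$. So the final speed is $S+o(1)$, which proves (ii).
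\end{proof}

\subsection{Assembling the turns}
\begin{proof}[Proof of Proposition~\ref{prop:stall}]
Start at the end of the first rest, at $X_0=P_0$ with velocity $d_0$. \emph{Stage $0$} is free motion, meaning $g=0$, until time $k_1$. For $0<i<p$, let $X_i=x_{k_i}$. \emph{Stage $i$} consists of the turn of Lemma~\ref{lem:turn}, with function $\psi_i$ and
\[
d'=(P_{i+1}-X_i)/\|P_{i+1}-X_i\|,
\]
followed by free motion until time $k_{i+1}$. Each free motion has $O(r_i)$ steps outside the rests, so it changes the velocity by $o(1)$.

\emph{Step 1: the iterates follow the polygon.}
We show by induction on $i\ge1$ that $X_i$ and $v_{k_i}$ lie in $\spn(e_0,\dots,e_i)$, and that
\begin{equation}\label{eq:track}
\bigl|\,\|X_i\|/r_i-1\bigr|\le\eta,\qquad\|X_i-P_i\|\le C_1\eta r_i,\qquad\|v_{k_i}-d_{i-1}\|\le C_2\eta .
\end{equation}
The case $i=1$ is clear. Sum Lemma~\ref{lem:energy} over all stages constructed so far. At each junction, $g=0$ and $h=\nu x$ is a valid subgradient for both stages. A free step has $\|h\|^2=O(q)$. So Lemma~\ref{lem:turn}(iii), Lemma~\ref{lem:poly}(i) and \eqref{eq:budget} give
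\begin{equation}\label{eq:half}
E_k=\tfrac12+o(1),
\end{equation}
with an error that does not depend on the number of stages. In particular, $\|v_{k_i}\|=1+o(1)$. For small $\eta$, this and \eqref{eq:track} imply the hypotheses of Lemma~\ref{lem:turn}.

That lemma and the timetable give $v_{k_{i+1}}=d'+o(1)$ and
\[
X_{i+1}=X_i+s_id'+o(r_i)=tP_{i+1}+(1-t)X_i+o(r_i),\qquad t=\frac{s_i}{(r_{i+1}^2+\|X_i\|^2)^{1/2}} .
\]
The ratios of consecutive radii are bounded, so
\[
|t-1|\le(r_i^2/s_i^2)\,\eta+O(\eta^2)\le(1-c)\eta .
\]
Since $P_{i+1}\perp X_i$, we have $\|X_{i+1}\|/r_{i+1}=t+O(\eta^2)+o(1)$. This proves the first bound in \eqref{eq:track} for $i+1$. The second follows from $|t-1|\le\eta$, with an absolute $C_1$. The third follows from the second bound for $i$, with $C_2=3C_1$. The claim about the span follows from Lemma~\ref{lem:turn}(i).

\emph{Step 2: distant stages are almost orthogonal.}
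Put $\cU_0=\RR e_0$, $\cU_i=\spn(X_i,v_{k_i})$ for $i\ge1$, and $\cV_i=\cU_i+\RR e_{i+1}$. The iterates of stage $i$ and the subgradients of $\psi_i$ lie in $\cV_i$. Hence $\cU_{i+1}\subset\cV_i$.

Let $\pi_j$ be the orthogonal projection onto $\spn(e_0,\dots,e_j)$. Then $\pi_{i-2}$ maps $\cU_i$ into $\cU_{i-2}$. Its norm on $\cU_i$ is $O(\eta)$. Indeed, by \eqref{eq:track}, the basis $X_i/r_i,\,v_{k_i}$ is within $O(\eta)$ of the pair $e_i,d_{i-1}$, which is uniformly independent and is annihilated by $\pi_{i-2}$. By iteration, for $\mathbf n\in\cV_i$, $x\in\cV_j$ and $|i-j|\ge3$,
\begin{equation}\label{eq:orth}
|\ip{\mathbf n}x|\le(C\eta)^{\lfloor(|i-j|-1)/2\rfloor}\|\mathbf n\|\,\|x\|\le(C\eta)^{|i-j|/4}\|\mathbf n\|\,\|x\| .
\end{equation}

\emph{Step 3: the turns do not interfere.}
We show that $\psi_i\le0$ at the origin and at every iterate outside turn $i$. The vectors $\mathbf n$ of Lemma~\ref{lem:turn}(i) satisfy $\ip{\mathbf n}d\ge1/2$ and $\ip{\mathbf n}{d'}\le-1/2$. So $\psi_i$ increases to $0$ along the preceding free motion, and it decreases from a negative value along the following one.

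For any other point $x$, convexity shows that it suffices to prove $\ip{\mathbf n}x\le\ip{\mathbf n}{X_i}$ for all such $\mathbf n$. We have
\[
\ip{\mathbf n}{P_i}\ge cr_i,\qquad\ip{\mathbf n}{P_j}\le\tfrac12\ip{\mathbf n}{P_i}\quad(0<|j-i|\le3).
\]
At a stop, the cases $|j-i|\le1$ follow from $\|\mathbf n-e_i\|\le1/20$ and $r_{i\pm1}=\varrho r_i$. At other vertices they follow from $\mathbf n=d_{i-1}-d_i+O(\eta)$. For $|j-i|\ge2$, Step 2 gives $|\ip{\mathbf n}{e_j}|=O(\eta)$.

The iterates of turn $i-1$ and of stages $i-2$, $i+1$ and $i+2$ lie within $O(\eta r_i)$ of the convex hull of these vertices $P_j$. So they satisfy the required inequality. An iterate of stage $j$ with $|i-j|\ge3$ has norm at most $C^{|i-j|}r_i$. By \eqref{eq:orth}, it satisfies the inequality too when $\eta$ is small. So does the origin.

Put $g=\sum_i\max(\psi_i,0)$. A nonnegative summand that vanishes at a point has $0$ as a subgradient there. So the whole trajectory solves \eqref{eq:run} for this single function, and $g(0)=0$. It covers the times $m-1,\dots,n$, and \eqref{eq:half} gives $E_n\ge E_m/2>0$.
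\end{proof}

\section{Chaining runs and the lower bound}\label{sec:chain}
Consecutive runs have unrelated initial states. We put each run in new coordinates, at a scale smaller than the previous one by a power of $\kappa$. The earlier coordinates then serve as a clock that starts it.

\begin{lemma}[chaining]\label{lem:chain}
Let $0=m_0<m_1<\dots<m_p=N$. Suppose that for each $i<p$ some run from time $m_i$ has $E_{m_{i+1}}\ge E_{m_i}/2>0$, and that the first run has $x_{-1}=x_0$. Then there is a $1$-smooth, $q$-strongly convex function $f$ on a Euclidean space for which a trajectory of \eqref{eq:apg}, with $g=0$, satisfies
\[
f(x_N)-f^*\ge\kappa^{-Cp}(f(x_0)-f^*)>0 .
\]
\end{lemma}
\begin{proof}
A \emph{block} is a sequence of points $x_{-1}=x_0,x_1,\dots,x_N$ together with numbers $\varphi_1,\dots,\varphi_N$. Put $h_k=y_{k-1}-x_k$. Add an index $\infty$, with $x_\infty=h_\infty=0$, $\varphi_\infty=0$ and $\infty-1=\infty$. Let $\rho=c\kappa^{-3}$ with $c$ small. A pair of distinct indices $j,k\in\{1,\dots,N,\infty\}$ is \emph{separated} in the block if $\|x_j-x_k\|\ge\rho$. It is \emph{consistent} if
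\[
\varphi_j\ge\varphi_k+\ip{h_k}{x_j-x_k}+\tfrac\nu2\|x_j-x_k\|^2
\]
holds in both orders.

\emph{Step 1: the block $\mathsf X_i$.}
Rescale run $i$ so that $E_{m_i}=1$, and continue it to time $N$. Set $x_k=x_{m_i-1}$ for $k<m_i-1$. Put $\varphi_k=G(x_k)$ for $k>m_i$, and $\varphi_k=0$ otherwise. All pairs with $j,k>m_i$ are consistent.

Let $m_i<k\le m_{i+1}$ and $j>k$, and put $E_\infty=0$. Lemma~\ref{lem:energy} gives $E_k-E_j\ge q$ and $\|h_k\|,\|v_k\|\le\sqrt2$. By convexity, $q\le\sqrt2\,\|x_k-x_j\|+\sqrt2\,\|v_k-v_j\|$. Hence
\begin{equation}\label{eq:sep}
\max\bigl(\|x_k-x_j\|,\|x_{k-1}-x_{j-1}\|\bigr)\ge q/5 .
\end{equation}

\emph{Step 2: the block $\mathsf Z_i$.}
This block records the previous position of $\mathsf X_i$. Join two indices in $\{-1,\dots,N,\infty\}$ when their points in $\mathsf X_i$ are less than $\rho$ apart. Let $[k]$ be the connected component of $k$. By Lemma~\ref{lem:energy}, only $O(\kappa\log(\kappa/\rho))$ distinct points have norm at least $\rho$. All other points are joined to $\infty$. So, if $c$ is small, the points of each component form a set of diameter less than $q/5$.

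Take orthonormal vectors $e_{[k]}$ indexed by the components. Put $w_k=e_{[k]}-e_{[\infty]}$ and $\lambda=1/100$. The points of $\mathsf Z_i$ are $z_{-1}=z_0=w_0$ and
\[
z_{k+1}=w_{k+1}+\lambda\bigl((1+\theta_k)z_k-\theta_kz_{k-1}\bigr).
\]
Its vector $h_k$ is the gradient at $z_k$ of
\[
\Phi_{[k]}(z)=\frac{1-\lambda}{2\lambda}\|z\|^2-\frac1\lambda\ip{w_k}z .
\]
With $\varphi_k=\Phi_{[k]}(z_k)$, all pairs with $[j]=[k]$ are consistent in $\mathsf Z_i$.

By induction, $\|z_k\|\le2$ and $\|z_k-w_k\|\le6\lambda$. Therefore $z_k$ is within $18\lambda^2$ of
\[
w_k+\lambda\bigl((1+\theta_{k-1})e_{[k-1]}-\theta_{k-1}e_{[k-2]}-e_{[\infty]}\bigr),
\]
and this holds trivially for $k=\infty$. If $[j]=[k]$ and $[j-1]\ne[k-1]$, it follows that $\ip{z_k-z_j}{e_{[k-1]}}\ge\lambda-36\lambda^2\ge\rho$. Such a pair is separated in $\mathsf Z_i$.

\emph{Step 3: the direct sum.}
Order the blocks as $\mathsf X_0,\mathsf Z_0,\mathsf X_1,\mathsf Z_1,\dots$. Let $k<j$, with $m_i<k\le m_{i+1}$. This pair is consistent in $\mathsf X_0,\dots,\mathsf X_i$. By \eqref{eq:sep} and Step 2, it is separated in $\mathsf X_i$ or in $\mathsf Z_i$. Whenever it is not separated in some $\mathsf X_l$, it is consistent in $\mathsf Z_l$. Thus every pair is consistent in all blocks up to and including the first one that separates it.

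Number the blocks $t=0,\dots,2p-1$. Multiply the vectors of block $t$ by $s^t$ and its numbers by $s^{2t}$. Form the orthogonal direct sum of the vectors, and add the numbers. Consider
\begin{equation}\label{eq:interp}
\varphi_j-\varphi_k-\ip{h_k}{x_j-x_k}-q\|x_j-x_k\|^2
\end{equation}
for the resulting block, in either order of the pair. Let $t$ be the first block that separates the pair. Earlier blocks contribute nonnegative terms. Block $t$ contributes at least $q\rho^2s^{2t}$, because $\nu/2=2q$. A later block $t'$ contributes at least $-C\kappa s^{2t'}$. So \eqref{eq:interp} is nonnegative if $s=\kappa^{-C'}$ with $C'$ large.

It follows that the $2q$-strongly convex function
\[
\bar G(x)=\max_k\bigl\{\varphi_k+\ip{h_k}{x-x_k}+q\|x-x_k\|^2\bigr\}
\]
has $h_k\in\partial\bar G(x_k)$ for all $k$, including $k=\infty$. Let $f$ be its Moreau envelope with parameter $1$. Then $f$ is $1$-smooth and strongly convex with modulus $2q/(1+2q)\ge q$. It is minimized at $0$, and $y_k-\nabla f(y_k)=\prox_{\bar G}(y_k)=x_{k+1}$. The pair $N,\infty$ is separated in some block, so $\|x_N\|\ge\rho s^{2p}$. Also $\|x_0\|^2=O(\kappa)$. The lemma follows from $\frac q2\|x\|^2\le f(x)-f^*\le\frac12\|x\|^2$.
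\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The left inequality follows from Theorem~\ref{thm:upper}. For the right one, take an optimal plan on $[0,N)$. Cut it at time $1$ and at both ends of every incomplete flight. Cut further, greedily, until each interval is a single step or has running cost at most $\eps$. This leaves $p=O(1+\cA_N)$ intervals, and the plan is unbroken on each of them.

On an interval with more than one step, apply Proposition~\ref{prop:stall}. On a single step $[m,m+1)$, take $g=0$ and $x_{m-1}=x_m\ne0$. Then $E_{m+1}=E_m/(1+\nu)\ge E_m/2$. Lemma~\ref{lem:chain} now gives $W_N\ge\kappa^{-Cp}$, on a problem with $g=0$.
\end{proof}

\section{Worst-case rates of specific momentum sequences}\label{sec:apps}
The table collects the rates obtained below. Friction is zero at all steps not mentioned, and a \emph{restart} is a step with $\theta_k=0$.
\begin{center}
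\small
\begin{tabular}{|l|l|l|}
\hline
Sequence & $\rate(\theta)$ & Reference\\\hline
Arbitrary in $[0,1]$ & $\approx\liminf\cA_N/N$ & Theorem~\ref{thm:main}\\\hline
Monotone, with $\gamma_k\to\gamma$ & $\approx\min(q+\gamma,\ q/(q+\gamma))$ & Theorem~\ref{thm:mono}\\\hline
Friction $\gamma$ every $p$ steps & $\approx q+\min(\gamma/p,\ p^{-2},\ pq/\gamma)$ & Theorem~\ref{thm:per}\\\hline
Friction at times at least $p$ apart & $O((q+p^{-2})\log\kappa)$ & Lemma~\ref{lem:sparse}\\\hline
Restarts with probability $\sqrt q$ & $O(q\log^2\kappa)$ almost surely & Theorem~\ref{thm:quad}\\\hline
\end{tabular}
\end{center}
We will use the fact that a complete flight of length $t$ has $at\ge1$.

\begin{lemma}[evenly spread friction]\label{lem:tent}
Let $t\ge2$ and $a>0$. Suppose that $U_{i+1}=\vartheta_iU_i+a$ for $1\le i<t$, where $0\le1-\vartheta_i\le2\gamma$. Then $\sum_{i=1}^tU_i^2\ge ct\bigl(at/(1+\gamma t)\bigr)^2$.
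\end{lemma}
\begin{proof}
Multiply $a=U_{i+1}-U_i+(1-\vartheta_i)U_i$ by $\min(i,t-i)$ and sum by parts. This gives $at^2/5\le(1+\gamma t)\sum|U_i|$. Apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{theorem}[monotone sequences]\label{thm:mono}
For every monotone sequence in $[0,1]$ and every $N\ge1$,
\[
1+\log\frac1{W_N}\approx1+\sum_{k<N}\min\Bigl(q+\gamma_k,\ \frac q{q+\gamma_k}\Bigr).
\]
\end{theorem}
\begin{proof}
Split $[0,N)$ into $O(\log\kappa)$ intervals, on each of which $q+\gamma_k\in[\gamma,2\gamma]$ for some $\gamma\in[q,2]$. By \eqref{eq:add} and Theorem~\ref{thm:main}, it suffices to show that such an interval of length $n$ has action between $cn\min(\gamma,q/\gamma)$ and $1+Cn\min(\gamma,q/\gamma)$. This is clear if $\gamma<2q$. Otherwise $\gamma_k\in[\gamma/2,2\gamma]$.

Coasting costs at most $2\gamma n$. The flight with $a=\sqrt q$ that starts from $0$ has $0\le u_k\le4\sqrt q/\gamma$, so it costs at most $1+Cnq/\gamma$. This proves the upper bound.

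For the lower bound, a coast of length $t$ costs at least $\gamma t$, and a flight of length one costs at least $1$. Consider a flight of length $t\ge2$. If $\gamma t\ge1$, it costs at least $ctq/\gamma$ by Lemma~\ref{lem:tent}. If $\gamma t<1$ and it is complete, the same lemma gives $c\gamma t$. If $\gamma t<1$ and it is incomplete, it pays $1>\gamma t$.
\end{proof}

\begin{lemma}[isolated friction]\label{lem:sparse}
If $\theta_k=1$ except possibly at the times $0=t_0<t_1<\cdots$, then
\[
\cA_N\le C\Bigl(1+qN+\sum_{t_i<N}\frac1{t_{i+1}-t_i}\Bigr).
\]
\end{lemma}
\begin{proof}
For $i\ge1$, let $n_i$ be the integer part of $\min(\sqrt\kappa,\,(t_i-t_{i-1})/2,\,(t_{i+1}-t_i)/2)$. If $n_i\ge1$, then $u_k=(k-t_i)/n_i$ is a complete flight on $[t_i-n_i,t_i+n_i)$, whatever the value of $\theta_{t_i}$. It costs $2/n_i$, and these flights are disjoint. Coast elsewhere, and cut the plan at time $N$. In all cases, the cost attached to $t_i$ is at most a constant times $(t_i-t_{i-1})^{-1}+(t_{i+1}-t_i)^{-1}+q(t_i-t_{i-1})$. The frictionless coasting steps cost $q$ each.
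\end{proof}

\begin{theorem}[periodic friction]\label{thm:per}
Let $\gamma_k=\gamma\in(0,1]$ when $p$ divides $k$, and $\gamma_k=0$ otherwise. Then
\[
\rate(\theta)\approx q+\min\bigl(\gamma/p,\ p^{-2},\ pq/\gamma\bigr).
\]
\end{theorem}
\begin{proof}
Three plans bound the action from above. They are the coast, the plan of Lemma~\ref{lem:sparse}, and the flight with $a=\sqrt q$ that starts from $0$. In the last one, $0\le u_k\le2p\sqrt q/\gamma$ at the multiples of $p$.

Conversely, every plan costs at least $qN$. It remains to show that a piece containing $t\ge1$ multiples of $p$ costs at least $ct\min(\gamma,1/p,p^2q/\gamma)$. This is clear for a coast. A flight with $t=1$ has length less than $2p$, so it costs at least $1/(2p)$. If $t\ge2$, the values at the multiples of $p$ satisfy $U_{i+1}=\sqrt{1-\gamma}\,U_i+pa$. When $\gamma t\ge1$, Lemma~\ref{lem:tent} gives the bound $ctp^2q/\gamma$. When $\gamma t<1$, either the flight is incomplete and pays $1>\gamma t$, or $a(t+1)p\ge1$ and Lemma~\ref{lem:tent} gives $c\gamma t$.
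\end{proof}
\begin{remark}
For $p\le\sqrt\kappa$, the best choice of $\gamma$ gives a rate $\approx\min(\kappa^{-1/2},p^{-2})$. Thus the accelerated exponent survives when friction is applied only once every $\kappa^{1/4}$ steps. By Lemma~\ref{lem:sparse}, it is lost when all gaps are larger than this by a power of $\kappa$, whatever the timing and strength of the friction.
\end{remark}

\begin{theorem}[quadratics and random restarts]\label{thm:quad}
Let $\kappa\ge4$.
\begin{enumerate}
\item There is a sequence in $\{0,1\}$ with period $O(\sqrt\kappa\log\kappa)$ that has both of the following properties. If $f$ is quadratic and $g=0$, each period multiplies $F-F^*$ by at most $\cos^2(\pi/8)$. Its worst-case rate is $\rate(\theta)=O(\log\kappa/\kappa)$.
\item Let the $\theta_k$ be independent, equal to $0$ with probability $\sqrt q$ and to $1$ otherwise. Then almost surely $\rate(\theta)=O(\log^2\kappa/\kappa)$.
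\end{enumerate}
\end{theorem}
\begin{proof}
(i) Choose $J$ with $T=2^J\in[\sqrt\kappa,2\sqrt\kappa)$. Restart at time $0$, and repeat the gaps $T,\,T+1,\,T+2,\,T+4,\dots,T+2^J$ between restarts. All gaps are at least $\sqrt\kappa$. Lemma~\ref{lem:sparse} gives $\cA_N=O(1+qN)$, and Theorem~\ref{thm:main} gives the bound on the rate.

On a quadratic, consider an eigenvalue $\sin^2\varphi\in[q,1]$, with $\varphi\in[\sqrt q,\pi/2]$. A gap of length $t$ multiplies the corresponding component of $x-x^*$ by $\cos^t\varphi\,\cos(t\varphi)$, as one checks from \eqref{eq:apg}. Some $j\in[0,J]$ has $2^j\varphi\in[\pi/4,\pi/2]$. Then one of $T\varphi$ and $(T+2^j)\varphi$ is at distance at least $\pi/8$ from $\pi\mathbb Z$. The corresponding factor has modulus at most $\cos(\pi/8)$. All other factors have modulus at most $1$.

(ii) The gaps are independent and geometric, with mean $\sqrt\kappa$. The mean of their reciprocal is $O(\sqrt q\log\kappa)$. The law of large numbers and Lemma~\ref{lem:sparse} give $\limsup\cA_N/N=O(q\log\kappa)$ almost surely. Apply Theorem~\ref{thm:main}.
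\end{proof}
\begin{remark}
Part (ii) does not conflict with \cite{FW}. There the function is fixed before the restarts are drawn, and the step size is smaller by a constant factor. Here the function may depend on the sampled sequence.
\end{remark}

\section{Discussions}\label{sec:disc}
For strongly convex problems, Theorem~\ref{thm:main} reduces the worst-case analysis of any prescribed momentum sequence in $[0,1]$ to a scalar problem, with a loss of $\kappa^{o(1)}$. It also shows that a nonsmooth term never changes the exponent of $\kappa$. By Theorem~\ref{thm:quad}, passing from quadratics to general smooth functions can change it from $1/2$ to $1$.

The theorem determines exponents and not constants. For particular sequences, bounds such as those in \cite{LW25,LW26,PS} are sharper. The loss $e^{C\sqrt{\log\kappa}}$ comes from the choice of a level in Proposition~\ref{prop:epoch}, and the loss $\log\kappa$ comes from Lemma~\ref{lem:chain}. We do not know whether either loss is necessary.

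Three settings are not covered. We do not treat $\mu=0$ or momenta larger than $1$, both of which R-WAPG allows. Our lower bound uses a dimension that grows with $N$, so the rate in a fixed dimension may be better. It also requires the sequence to be known in advance. For adaptive rules with a fixed valid step size, including Free R-WAPG \cite{LW25}, only the guarantee of Theorem~\ref{thm:upper} applies.

\end{document}
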